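# A Short Proof of the Optimality Guarantee for Spectral Dynamics Embedding Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Ren, Ma, Li and Dai bounded the optimality gap of Spectral Dynamics Embedding Control (SDEC) with random features and with Nyström features. This paper gives a short, elementary proof of their theorem, with the same step sizes and rates. The main simplification concerns the high-probability $\tilde O(1/N)$ error of the Nyström method with $N$ landmarks, which we obtain from a determinant identity and Markov's inequality. The proof needs no Mercer expansion, covering numbers, Rademacher complexity, or matrix Azuma inequality.

## I. Introduction

Optimal control of a noisy nonlinear system is difficult in part because its value functions have no evident finite parameterization. Under Gaussian noise, the transition density is a kernel, and every state-action value function is linear in the reward and the features of that kernel [2]. The SDEC algorithm of Ren, Ren, Ma, Li and Dai [1] truncates these features by random sampling [3] or by the Nyström method [4]. It then alternates least-squares policy evaluation with natural policy gradient steps. The main theorem of that paper [1, Theorem 2] bounds the optimality gap in terms of the numbers of features, samples and iterations.

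The only proof of this theorem that we know is the original one, which has three technical parts. **i)** The Nyström bound combines a Mercer truncation, a covering of a class of projections, local Rademacher complexity and Bernstein's inequality. **ii)** The evaluation bound passes through a projected Bellman fixed point, a perturbation of an inverse covariance, and several matrix concentration estimates. **iii)** The optimization bound uses smoothness of the log-policy and bounds on the learned weights.

**Our contributions.** We replace each part with a direct argument.

- We bound the Nyström residual pointwise by a leverage score. One application of Markov's inequality then bounds the mean leverage score (Lemma 2).
- We compare the least-squares iterates directly with the true value function. Concentration of a single sample mean gives a scalar recursion for the error (Theorem 1).
- We analyze the policy update through the true value function, which is bounded. No estimate on the learned weights is needed for this step (Lemma 3).

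The argument also settles two points that the proof in [1] leaves open. First, the policies of SDEC depend on the sampled features, so the random feature bound must hold for all policies at once. Lemma 1 provides this. Second, the step size in [1, Theorem 2] does not decrease with the number of iterations, so the regret lemma used there leaves a term that does not vanish. We prove the theorem with the step size as stated.

### A. Related Work

Hayakawa, Oberhauser and Lyons [5] proved the $\tilde O(1/N)$ Nyström rate in expectation, and [1] extended their method to high probability. The closest precedent for our Lemma 2 is the work of Takeno et al. [6]. They bound the mean posterior variance of a Gaussian process under random sampling by its information gain, using a martingale inequality. We apply that idea to a bounded leverage score at regularization $1/N$, which controls the unsquared residual at rate $1/N$. The determinant identity is familiar from bandit theory [7], [8], and comparing a projection with a resolvent is a standard device [9], [10].

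The reduction from value approximation to an $L^1$ kernel error appears in [1] and in the follow-up [11]. The latter also has a random feature bound that is uniform over distributions, with a feature count that carries an explicit factor of the dimension. Our Lemma 1 uses the PAC-Bayesian change of measure [12] instead. Theorem 1 rests on the classical $L^2$ contraction argument [13]. Lemma 3 is a variant of the statewise exponential weights analysis of [14]–[16].

## II. Problem Setup and Preliminaries

This section fixes the model and states the standard facts used later.

### A. The Stochastic Nonlinear Control Problem

The state $s_t\in\mathbb R^d$ starts at a fixed $s_0$ and evolves as
$$s_{t+1}=f(s_t,a_t)+\epsilon_t,\qquad \epsilon_t\sim\mathcal N(0,\sigma^2I_d)\ \text{i.i.d.}$$
As in [1, Theorem 2], the action set $\mathcal A$ is finite, and we may suppose $|\mathcal A|\ge2$. We write $x=(s,a)$, and denote the transition density by $P(y|x)$ and the reward by $r(x)$. The discount factor is $\gamma\in(0,1)$, and $H=(1-\gamma)^{-1}$.

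For a policy $\pi$, let $Q^\pi$ and $V^\pi$ be its value functions, $P^\pi$ its transition kernel on state-action pairs, and $d^\pi$ its normalized discounted state distribution. Thus $Q^\pi=r+\gamma P^\pi Q^\pi$. An optimal policy is denoted by $\pi^*$.

The sampling distribution $\nu_\pi$ is called both stationary and discounted stationary in [1]. We cover both readings, since we use only the identity
$$\nu_\pi=(1-c)\,\delta_{s_0}\otimes\pi+c\,\nu_\pi P^\pi,\qquad c\in\{1,\gamma\}.\tag{1}$$
Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. By (1), $\gamma\nu_\pi P^\pi\le\nu_\pi$, so Jensen's inequality gives
$$\|\gamma P^\pi q\|_{\nu_\pi}\le\sqrt\gamma\,\|q\|_{\nu_\pi}.\tag{2}$$

### B. Standard Tools

The performance difference identity [17] states that
$$V^{\pi^*}(s_0)-V^\pi(s_0)=H\,\mathbb E_{s\sim d^{\pi^*}}\big[\mathbb E_{a\sim\pi^*(\cdot|s)}Q^\pi(s,a)-V^\pi(s)\big].\tag{3}$$

We also use two textbook concentration results [18].

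*Hoeffding's lemma and inequality.* If $|X|\le c$, then $\log\mathbb Ee^{\eta X}\le\eta\,\mathbb EX+\eta^2c^2/2$. The average of $n$ independent copies of $X$ differs from $\mathbb EX$ by more than $t$ with probability at most $2e^{-nt^2/(2c^2)}$.

*Means of bounded vectors* (cf. [19]). Let $\hat Z$ be the average of $n$ independent copies of a Euclidean vector $Z$ with $\|Z\|\le c$. With probability at least $1-\delta$,
$$\|\hat Z-\mathbb EZ\|\le c\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n.\tag{4}$$
Indeed, the left side has second moment at most $c^2/n$, and changing one sample moves it by at most $2c/n$. McDiarmid's inequality then gives (4).

## III. Control with Spectral Dynamics Embedding

We now recall the features and the algorithm of [1].

### A. The Embedding

Fix $\alpha\in(0,1)$, let $p$ be the density of $\mathcal N(0,\sigma^2\alpha^{-2}I_d)$, and set
$$\kappa(z,y)=e^{-\frac{(1-\alpha^2)\|z-y\|^2}{2\sigma^2}},\qquad z(x)=\frac{f(x)}{1-\alpha^2},\qquad g(x)=\alpha^{-d}e^{\frac{\alpha^2\|f(x)\|^2}{2(1-\alpha^2)\sigma^2}}.$$
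Let $\tilde g=\sup_xg(x)\ge1$. Completing the square gives
$$P(y|x)=g(x)\,\kappa(z(x),y)\,p(y)\le\tilde g\,p(y).\tag{5}$$
Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and write $\kappa_y=\kappa(y,\cdot)$. Then $\langle\kappa_z,\kappa_y\rangle=\kappa(z,y)$ and $\|\kappa_y\|=1$.

### B. Finite-dimensional Approximation

Each of the two truncations provides a map $\varphi:\mathbb R^d\to\mathbb R^m$ and an approximate kernel $\hat\kappa$.

**Random features.** For $j\le m$, draw $\omega_j\sim\mathcal N(0,\sigma^{-2}I_d)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$, all independently. Set
$$\varphi_j(y)=\cos\big(\sqrt{1-\alpha^2}\,\omega_j^\top y+b_j\big),\qquad\hat\kappa(z,y)=\tfrac2m\varphi(z)^\top\varphi(y).$$
Then $\hat\kappa(z,y)$ is an average of $m$ i.i.d. variables in $[-2,2]$, each with mean $\mathbb E\cos(\sqrt{1-\alpha^2}\,\omega_1^\top(z-y))=\kappa(z,y)$.

**Nyström features.** Draw $N\ge m$ independent landmarks $y_1,\dots,y_N$ from $p$. Let the Gram matrix $[\kappa(y_i,y_l)]$ have orthonormal eigenvectors $u_j$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. The eigenvalues are almost surely positive and sum to $N$. Put $\lambda_{N+1}=0$ and
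$$\varphi_j=\lambda_j^{-1/2}\sum_{i=1}^N(u_j)_i\,\kappa_{y_i},\qquad\hat\kappa(z,y)=\sum_{j\le m}\varphi_j(z)\varphi_j(y).$$
By direct substitution, $\varphi_1,\dots,\varphi_N$ are orthonormal eigenvectors of the operator $S_N=\sum_{i\le N}\kappa_{y_i}\otimes\kappa_{y_i}$ on $\mathcal H$, with eigenvalues $\lambda_j$. Let $\varphi=(\varphi_1,\dots,\varphi_m)$, and let $\Pi_m$ project onto the span of these $m$ vectors. Then
$$\hat\kappa(z,y)=\langle\kappa_z,\Pi_m\kappa_y\rangle,\qquad\|\varphi(z)\|=\|\Pi_m\kappa_z\|\le1.\tag{6}$$

In either case, SDEC uses the feature vector $\phi(x)=\big(g(x)\varphi(z(x)),\,r(x)\big)\in\mathbb R^{m+1}$. Let $\mathcal F$ be the linear span of its coordinates.

**Algorithm 1 (SDEC).** Let $\pi_0$ be uniform. For $k=0,\dots,K-1$:

1. Draw $n$ fresh independent pairs $(x_i,x_i')$, with $x_i\sim\nu_{\pi_k}$ and $x_i'\sim P^{\pi_k}(x_i,\cdot)$.
2. Set $\hat Q_{k,0}=0$. For $t=0,\dots,T-1$, choose
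$$\hat Q_{k,t+1}\in\arg\min_{q\in\mathcal F}\sum_{i=1}^n\big(q(x_i)-r(x_i)-\gamma\hat Q_{k,t}(x_i')\big)^2.$$
3. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp\big(\eta\hat Q_{k,T}(s,a)\big)$.

## IV. Theoretical Analysis

We use the following subset of the hypotheses of [1].

**Assumption 1 (Boundedness).** The map $f$ is bounded, and $|r|\le1$.

Hence $\tilde g<\infty$ and $|Q^\pi|,|V^\pi|\le H$. A general reward bound $c_r$ reduces to this case by rescaling, at the cost of factors polynomial in $c_r$, which [1] also suppresses.

**Assumption 2 (Conditioning).** There are $\Upsilon_1,\Upsilon_2>0$ such that, for every policy $\pi$, with $x\sim\nu_\pi$ and $x'\sim P^\pi(x,\cdot)$,
$$\sigma_{\min}\big(\mathbb E[\phi(x)\phi(x)^\top]\big)\ge\Upsilon_1,\qquad\sigma_{\min}\big(\mathbb E[\phi(x)(\phi(x)-\gamma\phi(x'))^\top]\big)\ge\Upsilon_2.$$

**Assumption 3 (Nyström features only).** For constants $c_0,\beta,h>0$,
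$$N\ge3,\qquad m\ge\big\lfloor(2\log N/\beta)^h\big\rfloor,\qquad\lambda_j/N\le c_0e^{-\beta j^{1/h}}\ \text{ for all }j.$$

Assumptions 2 and 3 concern the realized features. Accordingly, "with probability at least $1-\delta$" means that the event where the assumptions hold and the conclusion fails has probability at most $\delta$. Implied constants depend only on $c_0,\beta,h$ and the constants in the choice of $\eta$. The notation $\tilde O$ also hides powers of the logarithms of $N$, $K$, $|\mathcal A|$, $\tilde g$ and $1/\delta$.

Section IV-A bounds the kernel error and then the error of policy evaluation. Section IV-B converts the latter into the optimality guarantee, Theorem 2.

### A. Error Analysis for Policy Evaluation

**Approximation error.** Define
$$\Delta(x,y)=(\kappa-\hat\kappa)(z(x),y),\qquad\varepsilon=\tilde g\,\sup_\pi\Big\|\int|\Delta(\cdot,y)|\,p(y)\,dy\Big\|_{\nu_\pi}.$$
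By (5),
$$Q^\pi(x)=r(x)+\gamma g(x)\int\kappa(z(x),y)V^\pi(y)p(y)\,dy.$$
Replacing $\kappa$ by $\hat\kappa$ on the right produces an element of $\mathcal F$. Therefore
$$\min_{q\in\mathcal F}\|Q^\pi-q\|_{\nu_\pi}\le H\varepsilon\quad\text{for every }\pi.\tag{7}$$
The next two lemmas bound $\varepsilon$.

**Lemma 1 (Random features).** *With probability at least $1-\delta$,*
$$\varepsilon\le4\tilde g\sqrt{\log(6|\mathcal A|\tilde g/\delta)/m}.$$

*Proof.* By (1) and (5), every $\nu_\pi$ is dominated by the deterministic measure
$$\bar\nu=(\delta_{s_0}+\tilde gp)\otimes(\text{counting measure on }\mathcal A),$$
whose mass is at most $2|\mathcal A|\tilde g$. For fixed $(x,y)$ and $t\ge1$, Hoeffding's inequality gives $\Pr(e^{m\Delta^2/16}>t)\le2t^{-2}$. Hence $\mathbb Ee^{m\Delta^2/16}\le3$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int e^{m\Delta^2/16}\,d(\bar\nu\otimes p)\le6|\mathcal A|\tilde g/\delta.$$
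On this event the same bound holds with any $\nu_\pi$ in place of $\bar\nu$. Jensen's inequality then gives $\|\Delta\|_{\nu_\pi\otimes p}^2\le\frac{16}m\log(6|\mathcal A|\tilde g/\delta)$ for every $\pi$. Cauchy–Schwarz in $y$ finishes the proof. ∎

For Nyström features, define the residual
$$\rho(y)=\|(I-\Pi_m)\kappa_y\|=\sqrt{(\kappa-\hat\kappa)(y,y)}.$$
By (6), $|\Delta(x,y)|\le\rho(y)$, so $\varepsilon\le\tilde g\int\rho\,dp$.

**Lemma 2 (Nyström features).** *For any $m\le N$, with probability at least $1-\delta$,*
$$\int\rho\,dp\le\frac{\lambda_{m+1}+1/N}4+\frac2N\Big(\sum_{j=1}^N\log(1+N\lambda_j)+\log\frac1\delta\Big).$$
*Under Assumption 3, this gives $\varepsilon=O\big(\tilde g\,(\log^{h+1}N+\log(1/\delta))/N\big)$.*

*Proof.* For $0\le i\le N$, define
$$S_i=\sum_{l\le i}\kappa_{y_l}\otimes\kappa_{y_l},\qquad\ell_i(y)=\big\langle\kappa_y,(S_i+I/N)^{-1}\kappa_y\big\rangle,\qquad v_i=\int\frac{\ell_i}{1+\ell_i}\,dp.$$
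The operators $S_i$ increase with $i$, so the numbers $v_i$ decrease.

Put $\bar\lambda=\lambda_{m+1}+1/N$. Checking each eigenspace of $S_N$, including its null space, shows that $I-\Pi_m\preceq\bar\lambda(S_N+I/N)^{-1}$. Hence $\rho\le\sqrt{\bar\lambda\ell_N}\le\bar\lambda/4+\ell_N$. Since also $\rho\le1$,
$$\int\rho\,dp\le\frac{\bar\lambda}4+\int\min(1,\ell_N)\,dp\le\frac{\bar\lambda}4+2v_N.\tag{8}$$

It remains to bound $v_N$. Given $y_1,\dots,y_{i-1}$, the variable $1/(1+\ell_{i-1}(y_i))$ has mean $1-v_{i-1}\le e^{-v_{i-1}}$. Successive conditioning gives
$$\mathbb E\prod_{i=1}^N\frac{e^{v_{i-1}}}{1+\ell_{i-1}(y_i)}\le1.$$
The numerators multiply to at least $e^{Nv_N}$. For the denominators, the rank-one determinant formula on the span of $\kappa_{y_1},\dots,\kappa_{y_N}$ gives
$$1+\ell_{i-1}(y_i)=\frac{\det(I+NS_i)}{\det(I+NS_{i-1})},$$
so they multiply to $\prod_j(1+N\lambda_j)$. By Markov's inequality, with probability at least $1-\delta$,
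$$Nv_N\le\sum_j\log(1+N\lambda_j)+\log(1/\delta).$$
Together with (8), this proves the first claim.

Under Assumption 3, $m+1>(2\log N/\beta)^h$, so $\lambda_{m+1}\le c_0/N$. Each summand with $j\le(3\log N/\beta)^h$ is at most $\log(1+N^2)$. Each other summand is at most $N\lambda_j\le c_0/N$. The sum is therefore $O(\log^{h+1}N)$. ∎

The corresponding bound in [1] has $\log^{2h+1}N$ in place of $\log^{h+1}N$, and it also assumes decay of the Mercer eigenvalues.

**Total error for policy evaluation.** We treat the sampling error and the propagation of (7) together. Let $L=\sup_x\|\phi(x)\|^2/\Upsilon_1$, and note that $L\ge1$.

**Theorem 1.** *Fix the features and $\pi_k$, and suppose that Assumptions 1 and 2 hold. Let $T\ge2H\log n$, and suppose that*
$$\zeta:=2L\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt n\le1/(8H).$$
*Then, with probability at least $1-\delta$ over the samples of round $k$,*
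$$\|\hat Q_{k,T}-Q^{\pi_k}\|_{\nu_{\pi_k}}\le H^2(4\varepsilon+13\zeta).$$

*Proof.* Drop the index $k$, and write $\nu=\nu_\pi$ and $e_t=\|\hat Q_t-Q^\pi\|_\nu$. Let $\Pi$ be the orthogonal projection onto $\mathcal F$ in $L^2(\nu)$. The coordinates of $\chi=(\mathbb E_\nu\phi\phi^\top)^{-1/2}\phi$ form an orthonormal basis of $\mathcal F$, and $\|\chi(x)\|^2\le L$ for all $x$. Write $\hat Q_t=\chi^\top w_t$, so that $\|w_t\|=\|\hat Q_t\|_\nu\le e_t+H$.

The matrix
$$Z=\chi(x)\,\big(\chi(x)^\top,\ \chi(x')^\top,\ r(x)\big)$$
has Frobenius norm at most $\sqrt{L(2L+1)}\le2L$. By (4), its sample mean satisfies $\|\hat Z-\mathbb EZ\|_F\le\zeta$ with probability at least $1-\delta$. We work on this event.

The normal equations of step 2 say that $\hat Z\xi_t=0$, where $\xi_t=(w_{t+1},-\gamma w_t,-1)$. On the other hand, $(\mathbb EZ)\xi_t$ is the coordinate vector of $\hat Q_{t+1}-\Pi(r+\gamma P^\pi\hat Q_t)$. Therefore
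$$\|\hat Q_{t+1}-\Pi(r+\gamma P^\pi\hat Q_t)\|_\nu\le\zeta\|\xi_t\|\le\zeta(e_{t+1}+e_t+3H).$$
By the Bellman equation,
$$\Pi(r+\gamma P^\pi\hat Q_t)-Q^\pi=(\Pi Q^\pi-Q^\pi)+\gamma\Pi P^\pi(\hat Q_t-Q^\pi).$$
By (7) and (2), the right side has norm at most $H\varepsilon+\sqrt\gamma\,e_t$.

Put $\theta=1/(8H)$, so that $\zeta\le\theta$ and $\sqrt\gamma\le(1+\gamma)/2=1-4\theta$. Adding the two bounds gives
$$(1-\theta)e_{t+1}\le(1-3\theta)e_t+H(\varepsilon+3\zeta).$$
This recursion has fixed point $4H^2(\varepsilon+3\zeta)$ and contraction factor at most $1-2\theta$. Since $e_0\le H$,
$$e_T\le4H^2(\varepsilon+3\zeta)+H\exp(-T/(4H)).$$
The last term is at most $H/\sqrt n\le H^2\zeta$. ∎

### B. Error Analysis for Policy Optimization

Define the optimality gap and the distribution ratio of [1] by
$$\mathrm{Gap}=\min_{k<K}\big\{V^{\pi^*}(s_0)-V^{\pi_k}(s_0)\big\},\qquad C=\sup_{s,a,\pi,k}\frac{d^{\pi^*}(s)\pi(a|s)}{\nu_{\pi_k}(s,a)}.$$
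Precisely, $C$ is the least constant such that $d^{\pi^*}\otimes\pi\le C\nu_{\pi_k}$ for all $\pi$ and all $k<K$. We always have $C\ge1$ and $\mathrm{Gap}\le2H$. We may assume $C<\infty$, since otherwise there is nothing to prove.

**Lemma 3.** *Let $D_k=Q^{\pi_k}-\hat Q_{k,T}$. For every $\eta>0$,*
$$\mathrm{Gap}\le\frac{H\log|\mathcal A|}{\eta K}+\frac{\eta H^3}2+2H\sqrt C\,\max_{k<K}\|D_k\|_{\nu_{\pi_k}}.$$

*Proof.* Fix a state $s$, and let $\mathbb E_\pi$ denote the average over $a\sim\pi(\cdot|s)$. Write the update as $\pi_{k+1}=\pi_ke^{\eta\hat Q_{k,T}}/W_k$, where $W_k$ is the normalizer. Then
$$W_k\,\mathbb E_{\pi_{k+1}}e^{\eta D_k}=\mathbb E_{\pi_k}e^{\eta Q^{\pi_k}}.$$
Jensen's inequality on the left and Hoeffding's lemma on the right give
$$\log W_k+\eta\,\mathbb E_{\pi_{k+1}}D_k\le\eta V^{\pi_k}(s)+\eta^2H^2/2.$$
For every action, $\log W_k=\eta Q^{\pi_k}-\eta D_k-\log(\pi_{k+1}/\pi_k)$. Averaging this under $\pi^*$ and substituting, we obtain
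$$\mathbb E_{\pi^*}Q^{\pi_k}-V^{\pi_k}(s)\le\frac1\eta\,\mathbb E_{\pi^*}\log\frac{\pi_{k+1}}{\pi_k}+\frac{\eta H^2}2+\mathbb E_{\pi^*}D_k-\mathbb E_{\pi_{k+1}}D_k.$$
Sum over $k<K$. The logarithms telescope to $\log(\pi_K/\pi_0)\le\log|\mathcal A|$. Now integrate over $s\sim d^{\pi^*}$. By Cauchy–Schwarz, each of the two terms containing $D_k$ contributes at most $\sqrt C\|D_k\|_{\nu_{\pi_k}}$. Multiplying by $H/K$ and applying (3) proves the claim. ∎

We can now prove the main theorem. To state both cases at once, set
$$(B^2,\varepsilon_0)=\begin{cases}\big(\tilde g^2m,\ \tilde g/\sqrt m\big)&\text{for random features,}\\[2pt]\big(\tilde g^2N/\lambda_m,\ \tilde g/N\big)&\text{for Nyström features.}\end{cases}$$

**Theorem 2** ([1, Theorem 2]). *Suppose that Assumptions 1–3 hold. Let $\eta=\Theta\big(\Upsilon_2B^{-2}\sqrt{\log|\mathcal A|}\big)$ and $T\ge2H\log n$. With probability at least $1-\delta$,*
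$$\mathrm{Gap}=\tilde O\left(\frac{B^2}{\Upsilon_2}\sqrt{\frac{\log|\mathcal A|}K}+\frac{\sqrt C}{1-\gamma}\left(\frac{\varepsilon_0}{(1-\gamma)^2}+\frac{B^6}{(1-\gamma)\Upsilon_1^2\Upsilon_2\sqrt n}\right)\right).$$

The condition on $T$ is the choice $T=\Theta(\log n)$ of [1], with its dependence on $\gamma$ made explicit.

*Proof.* Apply Lemma 1 or Lemma 2 with failure probability $\delta/2$, so that $\varepsilon=\tilde O(\varepsilon_0)$. Define $\zeta$ as in Theorem 1, with $\delta/(2K)$ in place of $\delta$. If $\zeta\le1/(8H)$, apply Theorem 1 in each round, conditionally on the past. A union bound and Lemma 3 give
$$\mathrm{Gap}\le\frac{H\log|\mathcal A|}{\eta K}+\frac{\eta H^3}2+\sqrt C\,H^3(8\varepsilon+26\zeta).\tag{9}$$
If $\zeta>1/(8H)$, then (9) holds as well, because $\mathrm{Gap}\le2H$.

It remains to put (9) in the stated form. Let $R=B^2/\Upsilon_2$. We first show that
$$1/R=O(\varepsilon_0).\tag{10}$$
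Applying the second matrix in Assumption 2 to the unit vector of the reward coordinate gives $\Upsilon_2\le2\sup\|\phi\|$.

- For random features, $\|\phi\|^2\le2\tilde g^2m$. Hence $1/R\le3/(\tilde g\sqrt m)\le3\varepsilon_0$.
- For Nyström features, (6) gives $\|\phi\|^2\le2\tilde g^2$. Hence $1/R\le3\lambda_m/(\tilde gN)\le3\lambda_m\varepsilon_0$. Once $N$ exceeds a constant depending on $\beta$ and $h$, we have $m\ge(\log N/\beta)^h$, and so $\lambda_m\le c_0$. For smaller $N$, we have $\lambda_m\le N=O(1)$.

This proves (10). In both cases $L\le2B^2/\Upsilon_1$, so it suffices to show that
$$\mathrm{Gap}=\tilde O\Big(R\sqrt{\log|\mathcal A|/K}+\sqrt C\,H^3\varepsilon_0+\sqrt C\,H^2L^2R/\sqrt n\Big).\tag{11}$$
Since $\mathrm{Gap}\le2H$, the bound (11) is immediate unless all three of the following hold:
$$R\le H\sqrt K,\qquad H^2\varepsilon_0\le1,\qquad L^2R\le\sqrt n.$$
Assume that they do. The first two, together with (10), give $H^2\le1/\varepsilon_0=O(R)=O(H\sqrt K)$. Thus $H=O(\sqrt K)$, and the first term of (9) is
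$$O\big(HR\sqrt{\log|\mathcal A|}/K\big)=O\big(R\sqrt{\log|\mathcal A|/K}\big).$$
The third inequality gives $\zeta=\tilde O(L/\sqrt n)=\tilde O(1/R)$, and $\eta=\tilde O(1/R)$ by choice. By (10), each of $\eta$, $\zeta$ and $\varepsilon$ is therefore $\tilde O(\varepsilon_0)$. The remaining terms of (9) are then $\tilde O(\sqrt C\,H^3\varepsilon_0)$, which proves (11). ∎

**Remark (Other step sizes).** The bound (9) holds for every $\eta>0$, and its proof does not use $\Upsilon_2$. The choice $\eta=H^{-1}\sqrt{2\log|\mathcal A|/K}$ gives
$$\mathrm{Gap}\le H^2\sqrt{\frac{2\log|\mathcal A|}K}+\tilde O\left(\sqrt C\,H^3\Big(\varepsilon_0+\frac{\sup\|\phi\|^2}{\Upsilon_1\sqrt n}\Big)\right).$$

## V. Conclusion

We have proved the optimality guarantee for SDEC, for both feature constructions, from three short lemmas and a scalar recursion. The Nyström estimate, which is the longest step of the original proof, reduces to a pointwise leverage bound and a telescoping determinant. That argument uses only that $\kappa$ is a positive definite kernel with $\kappa(y,y)\le1$, so it also applies to other bounded kernels and landmark distributions.
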